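# Hybrid XPath with Siblings on Finite Data Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid XPath with data comparisons can be given a parent axis and an unordered sibling axis by means of pure axioms. This yields complete proof systems, but no decision procedure. We ask what these axes cost over finite data trees. We prove that satisfiability is decidable and Tower-complete, although the language has neither a transitive axis nor an order on siblings. Hardness already holds for trees of height four, with one nominal, one comparison symbol, and no parent axis. Both bounds come from the arithmetic of sums whose terms are bounded by a variable. As a by-product, consistency of unary relative keys and foreign keys over non-recursive DTDs is Tower-complete. Over arbitrary data graphs, the same language is undecidable.

## 1. Introduction

Two kinds of constraints are common in XML documents. A *key* asks certain nodes to carry different data values. A *foreign key* asks every value found in one place to be listed in another. Each has a simple reading, but together they constrain the number of nodes in a document in subtle ways.

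The logic $\mathrm{HXPath}_D$ adds nominals, and jumps to named nodes, to XPath with child steps and data comparisons. Areces, Cassano and Fervari [ACF25] give a tableau calculus for it and extend the calculus in two separate directions. One restricts models to trees. The other, following [AF21], uses pure axioms to define a parent axis $\mathsf a^-$ and an axis $\mathsf{sib}$ leading to any *other* child of the same parent. They point out that decidability of such extensions has to be settled case by case. We combine the two directions: *is $\mathrm{HXPath}_D$ with parents and siblings decidable over finite data trees, and at what cost?*

To see what is at stake, take a document whose root is named $i$. The children of the root are products and orders, and the children of an order are its items. Writing $\epsilon$ for the empty path, consider

$$[\mathsf a\ \mathit{order}?\ \mathsf a]\big(\neg\langle\epsilon=\mathsf{sib}\rangle\wedge\langle\epsilon=@_i\,\mathsf a\ \mathit{product}?\rangle\big).$$

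The sibling axis gives a key: no order lists a value twice. The jump gives a foreign key: each item refers to a product. If the expression holds at the root, then

$$\#\mathit{items}\le\#\mathit{orders}\cdot\#\mathit{products}.$$

The logic can thus impose non-linear constraints, and it can do so inside each of unboundedly many subtrees.

Known results on XPath with data do not cover this situation. The downward and vertical fragments are decidable [Fig12a, FS11], but the proofs duplicate subtrees, which $\mathsf{sib}$ can detect. The forward fragment is decidable [Fig12b], but it moves neither upwards nor to earlier siblings. Having both strict ordered sibling axes leads to undecidability [FS09]. Their reflexive versions are decidable [Fig13], but do not express keys.

Closer to our work is that of Arenas, Fan and Libkin [AFL08]. They show that consistency of *relative* keys and foreign keys is undecidable for general DTDs, and decidable for non-recursive DTDs when the constraints are hierarchical. They also relate multi-attribute primary keys to *prequadratic* systems, which consist of linear constraints and inequalities $x\le yz$. Solvability of these systems is in NExpTime [GMWK02], and Cantone [Can26] recently proved it NExpTime-complete. Existential Presburger arithmetic with nested Kleene stars has the same complexity [HZ19]. Our problem combines these two features.

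**Contributions.** We write $\mathrm{HXPath}^{\mathsf{sib}}_D$ for the language with child, parent and sibling axes.

**Theorem 1.1.** *Satisfiability of $\mathrm{HXPath}^{\mathsf{sib}}_D$ over finite data trees is Tower-complete under elementary reductions. Hardness holds for trees of height at most $4$ and expressions using only the child and sibling axes, one nominal, and equality tests for one comparison symbol.*

For the upper bound, we reduce the sharing of data values among siblings to edge colouring. This leaves a purely numerical problem about what we call *capped sums*. For the lower bound, we give a gadget that simulates multiplication by large numbers using multiplication by exponentially smaller ones, and that can be iterated without increasing the height of the tree. The same proofs show that consistency of unary relative keys and foreign keys over non-recursive DTDs is Tower-complete, with no hierarchy assumption.

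**Organization.** Section 2 introduces the logic. Section 3 studies capped sums, and Section 4 uses them to prove the upper bound. Section 5 proves the lower bound. Section 6 treats XML specifications and other classes of models. Section 7 contains final remarks.

## 2. Preliminaries

We fix sets of propositional symbols $p$ and nominals $i$, and a finite non-empty set of comparison symbols $\mathsf c$.

**Definition 2.1.** The *path* and *node expressions* of $\mathrm{HXPath}^{\mathsf{sib}}_D$ are given by

$$\begin{aligned}
\alpha,\beta&::=\mathsf a\mid\mathsf a^-\mid\mathsf{sib}\mid @_i\mid\varphi?\mid\alpha\beta\mid\alpha\cup\beta,\\
\varphi,\psi&::=p\mid i\mid\neg\varphi\mid\varphi\wedge\psi\mid i{:}\varphi\mid\langle\alpha\rangle\varphi\mid\langle\alpha=_{\mathsf c}\beta\rangle\mid\langle\alpha\neq_{\mathsf c}\beta\rangle.
\end{aligned}$$

We use the Boolean abbreviations, and put $\epsilon:=\top?$ and $[\alpha]\varphi:=\neg\langle\alpha\rangle\neg\varphi$. We omit $\mathsf c$ when only one comparison symbol is used.

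**Definition 2.2.** A *model* consists of a non-empty set of nodes, a binary relation $R_{\mathsf a}$, an equivalence relation $\approx_{\mathsf c}$ for each $\mathsf c$, a valuation, and a node for each nominal. It is a *finite data tree* if $R_{\mathsf a}$ is the child relation of a finite rooted tree. The *height* of a tree is the largest number of edges on a branch.

The axes $\mathsf a$ and $\mathsf a^-$ denote $R_{\mathsf a}$ and its converse, and $\mathsf{sib}$ relates distinct nodes with a common $R_{\mathsf a}$-predecessor. The path $@_i$ leads from every node to the node named $i$. Tests, concatenation, union and diamonds are read as in dynamic logic. The expression $i$ holds only at the node named $i$, and $i{:}\varphi$ means $\langle @_i\rangle\varphi$. Finally, $\langle\alpha=_{\mathsf c}\beta\rangle$ holds at $x$ if $\alpha$ and $\beta$ lead from $x$ to some $y$ and $z$ with $y\approx_{\mathsf c}z$. The clause for $\neq_{\mathsf c}$ asks for $y\not\approx_{\mathsf c}z$ instead. An expression is *satisfiable* over a class of models if it holds at some node of some member.

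Put $\exp_0(n)=n$, $\exp_{t+1}(n)=2^{\exp_t(n)}$ and $\mathrm{tower}(n)=\exp_n(2)$. A bound is *elementary* if it is at most $\exp_c$ for a constant $c$. The class Tower consists of the problems decidable in time $\mathrm{tower}(f(n))$ for an elementary $f$ [Sch16].

Since there is no transitive axis, only shallow trees matter.

**Lemma 2.3.** *If $\varphi$ is satisfiable over finite data trees, then it is satisfiable in one of height $O(|\varphi|^2)$.*

*Proof.* Let $Z$ consist of a node satisfying $\varphi$ and the nodes named in $\varphi$. Let $n$ be the number of occurrences of axes in $\varphi$, and put $r=2n+1$. An axis moves by distance at most $2$, so the evaluation of $\varphi$ visits only nodes within distance $2n$ of $Z$. These nodes and their parents lie in the ball of radius $r$ around $Z$.

Contract every edge with both ends outside this ball, and label the merged nodes arbitrarily. The ball, and hence the truth of $\varphi$, is unchanged. A branch of the new tree has at most $|Z|(2r+1)$ nodes in the ball, and no two consecutive nodes outside it. ∎

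The difficulty therefore lies in bounding the number of children.

## 3. Capped Sums

In this section we study the numerical operation that describes the passage from the children of a node to the node itself.

**Definition 3.1.** For $S\subseteq\mathbb N^d$, let $S^\circledast$ be the set of pairs $(s,u)\in\mathbb N^d\times\mathbb N^d$ such that $s$ is the sum of a finite, possibly empty, list of vectors $v\in S$ with $v\le u$ coordinatewise. We call $u$ the *cap*.

For example, if $S=\{1\}\times\mathbb N$, then $((y,x),(1,z))\in S^\circledast$ iff $x\le yz$. So capped sums do not preserve semilinearity. We show that they preserve a weaker property.

### 3.1. Tame Sets

A *linear set* $L=b+\mathbb NP$ is given by a base $b\in\mathbb N^d$ and a finite set $P\subseteq\mathbb N^d$ of periods. We write $\operatorname{dir}L$ for the rational span of $P$, and $\dim L$ for its dimension. The set of *interior directions* of $L$ is

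$$C(L)=\Big\{\sum_{p\in P}\lambda_pp\ :\ \lambda_p\in\mathbb Q_{>0}\Big\},$$

which is $\{0\}$ if $P=\emptyset$. The *size* $|\cdot|$ of a linear set or a rational vector is the length of its binary representation.

The following is a standard consequence of elementary quantifier elimination [Opp78] and the bounds of [GS78].

**Fact 3.2.** *There is a constant $c$ such that every set defined by a Presburger formula of length $n$ is a finite union of linear sets of size at most $\exp_c(n)$.*

In particular, a solvable system of linear equations and inequalities, over $\mathbb N$ or $\mathbb Q$, has a solution of elementary size.

**Lemma 3.3.** *Let $L$ and $L'$ be linear sets.*

1. *For a coordinate projection $\pi$, the set $\pi L$ is linear and $C(\pi L)=\pi C(L)$.*
2. *If $L'\subseteq L$, then $\operatorname{dir}L'\subseteq\operatorname{dir}L$. If moreover $\dim L'=\dim L$, then $C(L')\subseteq C(L)$.*

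*Proof.* The first item is immediate. For the second, let $b$ and $b'$ be the bases. A period $p'$ of $L'$ is the limit of $(b'+np'-b)/n$, so it lies in the closed real cone generated by the periods of $L$. The set $C(L)$ consists of the rational points in the relative interior of this cone. An inclusion between cones with the same span passes to their relative interiors. ∎

The next definition is a variant of the *nice overapproximations* of Guttenberg, Czerwiński and Lasota [GCL25], introduced for vector addition systems. Lemmas 3.5 and 3.6 adapt their dimension arguments. Throughout, $M_0$ bounds the dimensions of the sets under discussion and the lengths of the Presburger formulas given as input.

**Definition 3.4.** Let $X\subseteq\mathbb N^d$. A linear set $L$ is *$(t,M)$-good for $X$* if $|L|\le\exp_t(M)$ and, for all $x\in L$ and $w\in C(L)$, there is an integer $1\le N\le\exp_t(M+|x|+|w|)$ such that

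$$x+nw\in X\quad\text{for every positive multiple $n$ of $N$.}$$

The set $X$ is *$t$-tame* if, for every $M\ge M_0$, every linear $L$ with $|L|\le M$ and every $x^0\in X\cap L$, there is a $(t,M)$-good set $L'$ for $X$ with $x^0\in L'\subseteq L$.

Intuitively, moving far enough in an interior direction of a good set leads into $X$. For instance, $\mathbb N^3$ is good for $\{(x,y,z):x\le yz\}$, since a product eventually outgrows a linear function. The empty set is $0$-tame.

The bounds are easy to follow. An elementary construction, such as an application of Fact 3.2, adds $O(1)$ exponentials to a size bound. An appeal to $t$-tameness adds $t$. Moreover, a $(t,\exp_r(M))$-good set is $(t+r,M)$-good. So we say just *good* in proofs, and count the steps at the end. All constants hidden in $O(\cdot)$ are absolute.

**Lemma 3.5.** *If $X\subseteq\mathbb N^d$ is $t$-tame, then $L'$ in Definition 3.4 can be chosen with its base in $X$, at the price of replacing $t$ by $O(d(t+1))$.*

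*Proof.* Take a good $L'=b+\mathbb NP$ with $x^0\in L'\subseteq L$. Put $w=\sum_{p\in P}p$, and use goodness to obtain $N$ with $b+Nw\in X$. The set $L''=b+Nw+\mathbb NP$ is a good subset of $L'$. If it contains $x^0$, we are done.

Otherwise, Fact 3.2 gives a linear $K$ with $x^0\in K\subseteq L'\setminus L''$. Suppose $\dim K=\dim L'$. Then any $y\in C(K)$ belongs to $C(L')$, so $x^0+ny\in K\cap L''$ for a suitable large $n$, a contradiction. Hence $\dim K<\dim L$, and we restart with $K$ in place of $L$. There are at most $d+1$ rounds. ∎

**Lemma 3.6.** *Let $X\subseteq\mathbb N^d$ be $t$-tame, and let $R\subseteq\mathbb N^d\times\mathbb N^{d'}$ be defined by a Presburger formula of length at most $M_0$. Then the image $R(X)$ is $O(d(t+1))$-tame.*

*Proof.* Let $v^0\in R(X)\cap L$, with $x^0\in X$ and $(x^0,v^0)\in R$. Write $\pi_1,\pi_2$ for the two projections. Take a linear $H$ with $(x^0,v^0)\in H\subseteq R\cap(\mathbb N^d\times L)$.

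Choose $K$ good for $X$ with $x^0\in K\subseteq\pi_1H$. Then choose a linear $H'$ with $(x^0,v^0)\in H'\subseteq H\cap(K\times\mathbb N^{d'})$. If $\dim\pi_1H'<\dim\pi_1H$, repeat with $H'$ in place of $H$. After at most $d+1$ rounds the dimensions agree, and so $C(\pi_1H')\subseteq C(K)$.

We claim that $L'=\pi_2H'$ is good for $R(X)$. Lift $v\in L'$ and $w\in C(L')$ to $(x,v)\in H'$ and $(y,w)\in C(H')$ of elementary size. Let $N$ be a common multiple of the integer that $K$ provides for $x,y$, and of the denominators in a representation of $(y,w)$ by periods. For positive multiples $n$ of $N$, we have $x+ny\in X$ and $(x+ny,v+nw)\in H'\subseteq R$. Thus $v+nw\in R(X)$. ∎

### 3.2. Capped Sums of Tame Sets

We now come to the main step. Some summands will be repeated many times and keep a fixed size. Others must grow along with the cap, and have to be followed individually. There may be very many of the latter, so we measure progress by the directions that they generate together in $\mathbb Q^d$.

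**Theorem 3.7.** *If $S\subseteq\mathbb N^d$ is $t$-tame, then $S^\circledast$ is $O(d^2(t+1))$-tame.*

*Proof.* By Lemma 3.6, the set $X=\{(v,u):v\in S,\ v\le u\}$ is $O(d(t+1))$-tame. Fix a linear set $L^0$ and a point $(s^0,u^0)\in S^\circledast\cap L^0$. Write $s^0=\sum_{j\in J}v_j$, with $v_j\in S$ and $v_j\le u^0$.

**Schemes.** A *scheme* consists of:

- a linear set $L$ with $(s^0,u^0)\in L\subseteq L^0$;
- a set $J_1\subseteq J$ and, for each $j\in J_1$, a linear set $A_j=a_j+\mathbb NP_j$ containing $(v_j,u^0)$;
- for each $j\in J\setminus J_1$, a linear set $B_j$ containing $v_j$.

Its *size* is the maximum of the cardinality of $J_1$ and the sizes of its linear sets. Let $\mathcal B$ be the set of distinct representations $B=b_B+\mathbb NP_B$ among the $B_j$. Its cardinality is at most exponential in the size, however large $J$ is.

Let $W\subseteq\mathbb Q^d$ be spanned by the bases and periods of all $B\in\mathcal B$, and by the vectors $v$ with $(v,0)\in\operatorname{dir}A_j$ for some $j\in J_1$. The *rank* of the scheme is $\dim L+\dim W\le3d$.

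We start with $L=L^0$, $J_1=\emptyset$ and $B_j=\mathbb N^d$. Each round consists of cleaning followed by shrinking.

**Cleaning.** Let $U=\pi_2L$, and let $I$ be the set of coordinates that are constant on $U$. For $c\in I$, the number $u^0[c]$ is an entry of the base of $L$.

Replace each $A_j$ by a subset of $A_j\cap(\mathbb N^d\times U)$ that is good for $X$ and contains $(v_j,u^0)$. Replace each $B_j$ by a subset of

$$B_j\cap\{v:v[c]\le u^0[c]\text{ for all }c\in I\}$$

that is good for $S$, contains $v_j$, and has its base in $S$. This is possible by Fact 3.2, tameness and Lemma 3.5. The rank does not increase. From now on, the notation refers to the cleaned scheme.

**Shrinking.** Introduce *coefficient variables* $k_{j,p}$ for $j\in J_1$ and $p\in P_j$, and $n_B$, $k_{B,p}$ for $B\in\mathcal B$ and $p\in P_B$. For a rational assignment $\gamma$ to these variables, put

$$\begin{aligned}
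\nu_j(\gamma)&=\sum_{p\in P_j}\gamma(k_{j,p})\,\pi_2p,\\
\sigma(\gamma)&=\sum_{j\in J_1}\sum_{p\in P_j}\gamma(k_{j,p})\,\pi_1p+\sum_{B\in\mathcal B}\Big(\gamma(n_B)\,b_B+\sum_{p\in P_B}\gamma(k_{B,p})\,p\Big).
\end{aligned}$$

Consider the following system over $\mathbb N$, in the unknowns $(s,u,\gamma)$:

$$(s,u)\in L,\qquad u=\pi_2a_j+\nu_j(\gamma)\ \ (j\in J_1),\qquad s=\sum_{j\in J_1}\pi_1a_j+\sigma(\gamma).\tag{1}$$

Fix a representation of each $(v_j,u^0)$ in $A_j$ and of each $v_j$ in $B_j$. This gives a solution $(s^0,u^0,\gamma^0)$, in which $n_B$ counts the indices $j$ with $B_j=B$, and $k_{B,p}$ adds up their coefficients of $p$. By Fact 3.2, this solution lies in a linear set $H$ of solutions of elementary size.

Call a coefficient variable *live* if it is positive in some period of $H$, and *frozen* otherwise. Call a period in $P_j$ or $P_B$ live or frozen according to its variable. The new scheme has $L'$ equal to the projection of $H$ on $(s,u)$. Its other sets are obtained as follows.

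- In each $A_j$ and each $B_j$, add to the base the frozen periods with their fixed coefficients, and keep only the live periods.
- If $B_j=B$, and either $n_B$ is frozen or $v_j$ uses a frozen period, move $j$ into $J_1$. Its set is the product of the set just obtained with $\mathbb N^d$.

The number of moved indices is at most the sum of the values of the frozen variables. These values are entries of the base of $H$, so the size grows elementarily.

Observe that

$$W=\{\sigma(\gamma):\nu_j(\gamma)=0\text{ for all }j\in J_1\}.$$

Define $W^{\mathrm{live}}$ in the same way, allowing only assignments that vanish on the frozen variables. The space $W'$ of the new scheme satisfies $W'\subseteq W^{\mathrm{live}}\subseteq W$, and $L'\subseteq L$. If shrinking lowers the rank, we start another round. Otherwise we stop. There are at most $3d+1$ rounds, each adding $O(d(t+1))$ exponentials.

**The last round.** Now $\dim L'=\dim L$ and $W^{\mathrm{live}}=W$. We show that $L'$ is good for $S^\circledast$. Let $(s,u)\in L'$ and $w=(w_1,w_2)\in C(L')$. Lift them to $(s,u,\gamma)\in H$ and $(w_1,w_2,\eta)\in C(H)$. Then

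$$\sigma(\eta)=w_1,\qquad\nu_j(\eta)=w_2\quad(j\in J_1),\tag{2}$$

and $\eta$ is positive on the live variables and zero on the frozen ones.

We first find a solution of (2) that is positive everywhere. For $j\in J_1$ we have $\pi_2L'\subseteq\pi_2A_j\subseteq\pi_2L$. These sets have the same dimension, because $\operatorname{dir}L'=\operatorname{dir}L$. By Lemma 3.3, $w_2\in\pi_2C(A_j)$. So there is an everywhere positive assignment $\lambda$ with $\nu_j(\lambda)=w_2$ for all $j\in J_1$.

It follows that $\sigma(\lambda-\eta)\in W=W^{\mathrm{live}}$. Choose $\delta$ vanishing on the frozen variables, with $\sigma(\delta)=\sigma(\lambda-\eta)$ and all $\nu_j(\delta)=0$. Then

$$\eta^+=(1-\varepsilon)\eta+\varepsilon(\lambda-\delta)$$

satisfies (2), and it is everywhere positive for a small rational $\varepsilon>0$. As solutions of linear systems, $\gamma$ and $\eta^+$ can be chosen of elementary size.

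By (1) and (2), the vector $s+nw_1$ is the sum of the contributions of the $j\in J_1$ and the $B\in\mathcal B$ under the assignment $\gamma+n\eta^+$. We write each contribution as a sum of vectors of $S$ below $u+nw_2$.

For $j\in J_1$, the assignments $\gamma$ and $\eta^+$ determine a point $x_j\in A_j$ and a direction $y_j\in C(A_j)$. By goodness, $x_j+ny_j\in X$ for all positive multiples $n$ of some $N_j$. The first half of this vector is the contribution of $j$, and the second half is $u+nw_2$, as required.

For $B\in\mathcal B$, write $b=b_B$. The contribution has the form $mb+y+n(\rho b+z)$, where $m\in\mathbb N$, $y\in\mathbb NP_B$, $\rho\in\mathbb Q_{>0}$ and $z\in C(B)$. Since $B$ is good and $b\in S$, there is $N_B$ such that $N_B\rho$ is an integer and the three vectors

$$b,\qquad b+N_Bz,\qquad b+y+N_Bz$$

lie in $S\cap B$. For a positive multiple $n$ of $N_B$, the contribution equals

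$$(b+y+N_Bz)+\Big(\frac n{N_B}-1\Big)(b+N_Bz)+\Big(m+n\rho-\frac n{N_B}\Big)b,$$

and all coefficients are natural numbers. The three vectors respect the cap on the coordinates in $I$, by cleaning. For $c\notin I$ we have $w_2[c]>0$, because $w\in C(L')\subseteq C(L)$. So they also respect the cap on these coordinates once $n$ passes a threshold.

Let $N$ be the product of this threshold and all the $N_j$ and $N_B$. Then $(s,u)+nw\in S^\circledast$ for every positive multiple $n$ of $N$. Bounding $N$ takes a further $O(d(t+1))$ exponentials, so the total is $O(d^2(t+1))$. ∎

## 4. Decidability

In this section we bound the size of a smallest tree model. We restate the semantics as a condition on one data value at a time, classify values by types, and count the types with capped sums. The number of types must be elementary, since it will determine the height of the tower.

### 4.1. Local Conditions

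The first step follows the idea behind the class automata of Bojańczyk and Lasota [BL12]. We need a restricted form, in which a formula cannot ask for a node that lacks the current value.

**Definition 4.1.** A *register tree* is a finite tree in which each node has a label from a finite set $\Lambda$, and a data value in each register from a finite non-empty set $\mathsf{Reg}$. A node *holds* the values in its registers.

A *positive formula* is an existential first-order formula in prenex form, whose matrix is built with $\wedge$ and $\vee$ from literals about the child relation, equality and labels, and from unnegated atoms $\mathsf H_\rho(y)$ with $\rho\in\mathsf{Reg}$. It is evaluated relative to a value $e$, with $\mathsf H_\rho(y)$ meaning that register $\rho$ of $y$ contains $e$.

A *local condition* is a Boolean combination $\theta(z)$ of positive formulas. A register tree *satisfies* it if $\theta(z)$ is true relative to $e$ whenever $z$ holds $e$.

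Negated inequality tests force whole sets of nodes to share a value. The next lemma shows that these values fit into few registers. The *apex* of a set of nodes is its lowest common ancestor.

**Lemma 4.2.** *Let $E(y,z)$ be defined by an existential formula with $k$ variables on a $\Lambda$-labelled tree of height at most $h$, without reference to data. Each node is the apex of at most $g$ connected components of $E$, viewed as an undirected graph, where $g$ is elementary in $k+h+|\Lambda|$.*

*Proof.* Fix a node $x$. At most one component contains $x$. Every other component $Q$ with apex $x$ contains an edge $E(y_Q,z_Q)$ whose ends lie in the subtrees of different children of $x$. Let $c_Q$ be the child whose subtree contains $z_Q$. Let $P_Q$ be the closure under ancestors of $y_Q$, $z_Q$ and witnesses for this edge. It has at most $m=k(h+1)$ nodes.

Suppose that $m+1$ components have isomorphic triples $(P_Q,y_Q,z_Q)$. Among them there are $Q\ne Q'$ with $c_{Q'}=c_Q$ or $c_{Q'}\notin P_Q$. Replace the subtree of $P_Q$ at $c_Q$ by the subtree of $P_{Q'}$ at $c_{Q'}$. The result is isomorphic to $P_Q$ and witnesses $E(y_Q,z_{Q'})$, a contradiction. So each isomorphism type occurs at most $m$ times, and there are elementarily many types. ∎

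**Lemma 4.3.** *For every $\varphi$ and $h$ there are $\Lambda$, $\mathsf{Reg}$ and a local condition $\theta$, all of size elementary in $|\varphi|+h$, such that:*

1. *if $\varphi$ is satisfiable in a finite data tree of height at most $h$, then some register tree of height at most $h$ satisfies $\theta$;*
2. *if a register tree satisfies $\theta$, then $\varphi$ is satisfiable in a data tree with the same nodes and edges.*

*Proof.* A label contains a set of node subexpressions of $\varphi$, where all nominals of $\varphi$ count as subexpressions. We write $\psi(x)$ when the label of $x$ contains $\psi$. Reading tests and nominals from the labels turns each path expression $\alpha$ of $\varphi$ into an existential formula $\hat\alpha(x,y)$. For each subexpression $\psi$ comparing paths $\alpha$ and $\beta$, put

$$E_\psi(y,z):=\exists x\,\big(\neg\psi(x)\wedge\hat\alpha(x,y)\wedge\hat\beta(x,z)\big).$$

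Let $g$ be the bound of Lemma 4.2 for these formulas and these labels.

There is a register $\mathsf c$ for each comparison symbol, and there are two registers $\psi_1,\psi_2$ for each comparison $\psi$. For each inequality test $\psi$, we add registers $\psi^1,\dots,\psi^g$, and we extend labels with a *pointer* $(k,\ell)$, where $k\le h$ and $\ell\le g$. The pointer designates register $\psi^\ell$ of the ancestor $k$ levels up. The condition $\theta$ states the following.

- **(C1)** Some label contains $\varphi$, and each nominal of $\varphi$ labels exactly one node. Labels obey the semantic clauses for $\neg$, $\wedge$, $i{:}$ and diamonds, with paths read as $\hat\alpha$.
- **(C2)** Suppose $\psi(z)$, where $\psi$ compares $\alpha$ and $\beta$ by $\mathsf c$. If $\mathsf H_{\psi_1}(z)$, then $\exists y(\hat\alpha(z,y)\wedge\mathsf H_{\mathsf c}(y))$, and likewise for $\psi_2$ and $\beta$. Moreover, if $\mathsf H_{\psi_1}(z)$, then $\mathsf H_{\psi_2}(z)$ holds exactly when $\psi$ is an equality test.
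- **(C3)** For $\psi=\langle\alpha=_{\mathsf c}\beta\rangle$, there are no $y,y'$ with $E_\psi(y,y')$, $\mathsf H_{\mathsf c}(y)$ and $\mathsf H_{\mathsf c}(y')$.
- **(C4)** For $\psi=\langle\alpha\ne_{\mathsf c}\beta\rangle$, the $\psi$-pointers of $E_\psi$-related nodes never designate different nodes or different registers. If $\mathsf H_{\mathsf c}(z)$, then the register designated by the $\psi$-pointer of $z$ exists and contains the current value.

Each of these is a Boolean combination of positive formulas.

For (2), let $\approx_{\mathsf c}$ be equality of the registers $\mathsf c$, and read propositions and nominals from the labels. By induction, labels record truth. Indeed, a comparison present in a label is true by (C2), and an absent one is false by (C3) or (C4).

For (1), label each node by its true subexpressions, and put its $\approx_{\mathsf c}$-class in register $\mathsf c$. Fill $\psi_1,\psi_2$ with the values of witnesses wherever $\psi$ is true. For an inequality test $\psi$, each component of $E_\psi$ lies in one $\approx_{\mathsf c}$-class. By Lemma 4.2, we can store this class in a register $\psi^\ell$ of the apex, and let all nodes of the component point to it. ∎

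### 4.2. Types

Fix $\Lambda$, $\mathsf{Reg}$, $\theta$ and $h$. Let $k\ge1$ bound the number of variables of the positive formulas in $\theta$, including $z$, and put $q=k(h+1)$. We write $T_x$ for the subtree at $x$.

**Definition 4.4.** A *pattern* is a $\Lambda$-labelled tree with at most $q$ nodes, in which some registers of some nodes are marked and at most one node is distinguished. Let $z\in T_x$ hold $e$. Then $\mathrm{Pat}(x,e,z)$ is the set of patterns that map injectively into $T_x$ so that the root, the child relation and the labels are preserved, marked registers contain $e$, and the distinguished node, if any, goes to $z$.

The *node type* $\tau(x)$ is the set of patterns with no marks and no distinguished node that map into $T_x$ in this way. For $e$ occurring in $T_x$, its *value type* at $x$ is

$$\tau(x,e)=\{\mathrm{Pat}(x,e,z):z\in T_x\text{ holds }e\}.$$

There are elementarily many types. Notice that $\tau(x,e)$ determines which patterns without a distinguished node map into $T_x$. In particular, it determines $\tau(x)$.

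**Lemma 4.5.** *Let $T$ and $T'$ be register trees of height at most $h$. If $T$ satisfies $\theta$, and every value type at the root of $T'$ occurs at the root of $T$, then $T'$ satisfies $\theta$.*

*Proof.* Suppose a positive formula is true at $z$ relative to $e$. Close $z$ and the witnesses under ancestors, mark the registers containing $e$, and distinguish $z$. This is a pattern, and every embedding of it provides witnesses for the formula. Hence the truth of $\theta(z)$ relative to $e$ depends only on $\mathrm{Pat}(\mathit{root},e,z)$. ∎

**Definition 4.6.** The *census* of a node consists of its label and, for each node type, the number of its children of that type, truncated at $q$. The *profile* at $x$ of a value $e$ occurring in $T_x$ is the pair $(\mathsf R,m)$. Here $\mathsf R$ is the set of registers of $x$ containing $e$, and $m(\kappa)$ is the number of children $y$ with $\tau(y,e)=\kappa$, truncated at $q$.

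**Lemma 4.7.** *The census of $x$ determines $\tau(x)$. Together with the profile of $e$ at $x$, it determines $\tau(x,e)$.*

*Proof.* Let $(x,e)$ and $(x',e')$, possibly in different trees, have the same census and profile. Let $z\in T_x$ hold $e$. If $z=x$, put $z'=x'$. Otherwise $z\in T_y$ for a child $y$. Choose a child $y'$ of $x'$ with $\tau(y',e')=\tau(y,e)$, and then $z'$ with $\mathrm{Pat}(y',e',z')=\mathrm{Pat}(y,e,z)$.

Consider an embedding of a pattern in $\mathrm{Pat}(x,e,z)$. The children of $x$ that it uses, together with $y$, number at most $q$. We match them injectively with children of $x'$. First match those whose subtrees contain $e$ with children of the same value type for $e'$, sending $y$ to $y'$. The equal profiles allow this, and node types are preserved. Then match the others with unused children of the same node type, using the equal censuses.

The parts of the pattern sent to the latter children have no marks and no distinguished node. So each part can be transferred to the matched child, and $\mathrm{Pat}(x,e,z)\subseteq\mathrm{Pat}(x',e',z')$. By symmetry these sets are equal, and $\tau(x,e)=\tau(x',e')$. The claim for node types needs only the second stage of the matching. ∎

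### 4.3. Counting Types

The *vector* $v$ of a register tree has a coordinate $v[\mathrm{size}]$ giving its number of nodes. For each node type $\sigma$, the coordinate $v[\sigma]$ is $1$ if the root has type $\sigma$, and $0$ otherwise. For each value type $\kappa$, the coordinate $v[\kappa]$ counts the values of type $\kappa$ at the root. Let $S_n$ be the set of vectors of register trees of height less than $n$, so that $S_0=\emptyset$.

**Lemma 4.8.** *There are Presburger relations $R_1,R_2$, defined by formulas of elementary length, such that $S_{n+1}=R_2\big(R_1(S_n)^\circledast\big)$ for all $n$.*

*Proof.* Let $\pi=(\mathsf R,m)$ range over the pairs in which $\mathsf R\subseteq\mathsf{Reg}$ and $m$ maps value types to $\{0,\dots,q\}$, excluding $(\emptyset,0)$. The *roles* of $\pi$ are the *numbered* roles $(\kappa,\ell)$ with $1\le\ell\le m(\kappa)$, and a *spare* role $(\kappa,*)$ whenever $m(\kappa)=q$.

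The relation $R_1$ assigns a profile and a role to each value of a child. It relates $v$ to every $v'$ that has the same size and node type coordinates, and has further coordinates satisfying

$$v[\kappa]=\sum_{\pi,\ell}v'[\pi,\kappa,\ell],\qquad v'[\pi]=\sum_{\kappa,\ell}v'[\pi,\kappa,\ell].$$

Here $(\kappa,\ell)$ ranges over all roles of $\pi$, including the spare ones.

The relation $R_2$ relates $(s,u)$ to $v$ if the following hold for some label. We take as census this label together with the numbers $\min(q,s[\sigma])$.

1. $s[\pi,\kappa,\ell]=u[\pi]$ for every $\pi$ and every numbered role $(\kappa,\ell)$ of $\pi$.
2. For each register $\rho$, the numbers $u[(\mathsf R,m)]$ with $\rho\in\mathsf R$ add up to $1$.
3. $v[\mathrm{size}]=1+s[\mathrm{size}]$, and the node type in $v$ is the one determined by the census. Each $v[\kappa]$ is the sum of the $u[\pi]$ such that the census and $\pi$ determine $\kappa$.

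Here the functions given by Lemma 4.7 are extended arbitrarily to arguments that no tree realizes.

Take a tree of height at most $n$. Let $u[\pi]$ be the number of values with profile $\pi$ at the root. For each such value, give each numbered role to one child in which the value has the corresponding type, using distinct children. Give spare roles to the remaining children that contain the value. This defines a vector $v'$ for each child, with $v'[\pi]\le u[\pi]$. Choose the other coordinates of $u$ large. Conditions 1–3 hold, which proves one inclusion.

Conversely, suppose that trees $T_1,\dots,T_r$ of height less than $n$ give vectors $v'_1,\dots,v'_r\le u$ with sum $s$, and that $R_2$ relates $(s,u)$ to $v$. Assign profiles and roles to the values of each $T_j$ as $v'_j$ prescribes. We must decide which values of different subtrees to identify.

For each $\pi$, form a bipartite multigraph with the indices $j$ on the left and the numbered roles of $\pi$ on the right. A value of $T_j$ with profile $\pi$ is an edge from $j$ to its role. If the role is spare, the edge goes to a new private vertex instead. The vertex $j$ has degree $v'_j[\pi]\le u[\pi]$, and each numbered role has degree exactly $u[\pi]$.

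By Kőnig's theorem [Kőn16], a bipartite multigraph of maximum degree at most $K$ has a proper edge colouring with $K$ colours. Take one with $K=u[\pi]$, and rename each value with profile $\pi$ and colour $f$ to $(\pi,f)$. The renaming is injective on each $T_j$, so it preserves types.

Join the trees under a new root with the chosen label. By condition 2, each register $\rho$ belongs to exactly one $\pi$ with $u[\pi]>0$, and then $u[\pi]=1$. Put the value $(\pi,1)$ in that register.

Every colour appears exactly once at every numbered role. So the value $(\pi,f)$ has type $\kappa$ in exactly $m(\kappa)$ children if $m(\kappa)<q$, and in at least $q$ children otherwise. Its profile is therefore $\pi$. By Lemma 4.7 and condition 3, the new tree has vector $v$. ∎

**Theorem 4.9 (Small Models).** *There is an elementary function $f$ such that every $\varphi$ satisfiable over finite data trees is satisfiable in one with at most $\mathrm{tower}(f(|\varphi|))$ nodes. Hence satisfiability over finite data trees is in Tower.*

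*Proof.* Take $h$ from Lemma 2.3. By Lemma 4.3, some register tree $T$ of height at most $h$ satisfies $\theta$. Let $L$ be the linear set of all vectors that vanish on the value types absent from the root of $T$. Then $S_{h+1}\cap L\ne\emptyset$.

Let $d\ge2$ bound the dimensions in Lemma 4.8. Let $M_0$ bound $d$, $|L|$ and the lengths of the formulas for $R_1$ and $R_2$. Both can be chosen elementary in $|\varphi|$. Starting from $S_0=\emptyset$, Lemma 3.6 and Theorem 3.7 show that $S_{h+1}$ is $d^{O(h+1)}$-tame.

By Lemma 3.5, $S_{h+1}\cap L$ contains a vector of size at most $\exp_t(M_0)$, with $t=d^{O(h+1)}$. A tree with this vector has at most $\exp_{t+1}(M_0)\le\mathrm{tower}(t+1+M_0)$ nodes. It satisfies $\theta$ by Lemma 4.5, and gives a model of $\varphi$ by Lemma 4.3. Satisfiability is decided by checking all trees up to this bound. ∎

## 5. Hardness of the Satisfiability Problem

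In this section we show that the tower cannot be avoided. We work with an intermediate arithmetic formalism.

### 5.1. Table Systems

**Definition 5.1.** A *table system* has finitely many *global* variables and finitely many *tables*, each with its own *column* variables. A *scope* is either the set of global variables or the set of columns of one table. An assignment gives a natural number to each global variable, and a finite list of rows of natural numbers to each table. Constraints have the following forms.

- **Linear:** $\sum\mathcal A\le\sum\mathcal B$, where $\mathcal A$ and $\mathcal B$ are disjoint non-empty sets of variables of one scope, one of which may also include the constant $1$ or consist of it alone.
- **Weak product:** $x\le y\cdot z$, within one scope.
- **Exact product:** $x=y\cdot z$, within one scope.
- **Total:** $X=\Sigma x$, where $X$ is global and $\Sigma x$ is the sum of column $x$ over all rows.
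- **Cap:** $x\le X$, where $x$ is a column and $X$ is global.

A constraint on columns must hold in every row. A system is *weak* if it has no exact products.

With auxiliary variables we can write arbitrary linear constraints with unary coefficients. The number of rows of a table is the total of a column equal to $1$. We use such abbreviations freely.

**Lemma 5.2.** *From a weak system $\Gamma$ one can compute in polynomial time an expression $\varphi$ that is satisfiable over finite data trees iff $\Gamma$ has a solution. It uses only $\mathsf a$, $\mathsf{sib}$, one nominal, and equality tests for one comparison symbol. If satisfiable, it has a model of height at most $4$. Each finite tree model yields a solution with no more rows than the model has nodes.*

*Proof.* We first describe solutions as trees without data, whose nodes have *sorts*. The root sort $\mathsf{top}$ has a child sort for each global variable and each table. A table has a child sort for each column. Rows are nodes of a table sort, and the value of a variable is a number of children of its sort. We identify each scope with its sort, namely $\mathsf{top}$ or the table.

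For a set $\mathcal A$ of sorts, let $\#_x\mathcal A$ count the nodes of these sorts in the subtree at $x$, including $x$. A *requirement* $(D,\mathcal A)\le(C,\mathcal B)$ says that $\#_y\mathcal A\le\#_x\mathcal B$ for every $C$-node $x$ and every $D$-node $y$ in its subtree. Here $D$ and the sorts in $\mathcal B$ lie at or below $C$, and the sorts in $\mathcal A$ lie at or below $D$.

A linear constraint in scope $C$ becomes $(C,\mathcal A)\le(C,\mathcal B)$, with the constant $1$ read as the sort $C$. A total becomes two requirements at $\mathsf{top}$. A cap on a column $x$ of table $C$ becomes $(C,\{x\})\le(\mathsf{top},\{X\})$. For a weak product $x\le y\cdot z$ in scope $C$, add a child sort $D$ of $C$ and a child sort $A$ of $D$, and require

$$(C,\{x\})\le(C,\{A\}),\qquad(C,\{D\})\le(C,\{y\}),\qquad(D,\{A\})\le(C,\{z\}).$$

These can be met exactly when $x\le yz$. All sorts have depth at most $3$.

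We now enforce each requirement $\gamma$, say $(D,\mathcal A)\le(C,\mathcal B)$, using data. Every node with sort in $\mathcal A$ gets exactly one leaf child labelled $l_\gamma$. Every node with sort in $\mathcal B$ gets exactly one labelled $r_\gamma$.

Put $\delta=(\epsilon\cup\mathsf a)^4$. The expression $\varphi$ asserts $i\wedge\mathsf{top}$. Under $[\delta]$, it says that each node has exactly one label, that its children have permitted labels, that the required leaves are present, and that these have no children. Their uniqueness is expressed by $l_\gamma\to\neg\langle\mathsf{sib}\rangle l_\gamma$, and similarly for $r_\gamma$. For each $\gamma$ we add three conjuncts:

$$\begin{gathered}
[\delta\,D?\,\mathsf a\,\delta]\,\neg\langle\delta\,l_\gamma?=\mathsf{sib}\,\delta\,l_\gamma?\rangle,\\
[\delta\,l_\gamma?]\,\langle\epsilon=@_i\,\delta\,r_\gamma?\rangle,\\
[\delta]\,\neg\langle\delta\,C?\,\delta\,l_\gamma?=\mathsf{sib}\,\delta\,C?\,\delta\,r_\gamma?\rangle.
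\end{gathered}$$

By the first, the $l_\gamma$-leaves below one $D$-node have distinct values. By the second, each has the value of some $r_\gamma$-leaf. By the third, that leaf lies below the same $C$-node. Together they imply $\gamma$.

Conversely, take a tree meeting all requirements. Give distinct values to all nodes other than the $l_\gamma$-leaves. For each $\gamma$ and each $D$-node, inject its $l_\gamma$-leaves into the $r_\gamma$-leaves of the corresponding $C$-node, and copy the values. This satisfies $\varphi$. ∎

### 5.2. Eliminating Exact Products

We call a solution *$n$-bounded* if the first factor $y$ of every exact product $x=y\cdot z$ is at most $n$, in every row. The second factor is not restricted.

The next proof has two steps. In the first, one exact product certifies many weak ones. This idea is akin to the multiplication triples of [CLL+21], and to [Can26, Lemma 4]. In the second, the remaining product is computed by a sum of unit fractions. Cantone uses a fixed list of unit fractions to force doubly exponential numbers. Here the fractions are the rows of a table, so their number is not limited by the size of the system.

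**Lemma 5.3 (Amplification).** *From a table system $\Gamma$ one can construct a system $\Gamma'$ with six exact products such that:*

1. *every solution of $\Gamma'$ restricts to a solution of $\Gamma$;*
2. *for every $n\ge1$, every $\operatorname{lcm}(1,\dots,n)$-bounded solution of $\Gamma$ extends to an $n^2$-bounded solution of $\Gamma'$.*

*If $\Gamma$ has $e$ exact products, the construction adds $O(e+1)$ variables and constraints.*

*Proof.* **Step 1.** Introduce global variables $K,Z,W$. Replace each exact product $x=y\cdot z$ by

$$x\le y\cdot z,\qquad x'\le y'\cdot z,\qquad y+y'\le K,$$

with fresh $x',y'$ in the same scope. Inside a table, the last constraint is a cap on an auxiliary column. Require $Z=\sum z$ and $W=\sum(x+x')$, summing over all replaced products and all rows.

Suppose that $W=KZ$. Then

$$W=\sum(x+x')\le\sum(y+y')z\le KZ=W.$$

So every weak product just introduced is tight, and $x=yz$. Conversely, a $K$-bounded solution of $\Gamma$ extends to these constraints with $W=KZ$, by taking $y'=K-y$ and $x'=y'z$.

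**Step 2.** To enforce $W=KZ$, add a global variable $t$ and a table with columns $q,k,w$. Let $m$ be its number of rows. In every row, require

$$q\ge1,\qquad q\cdot k\le K,\qquad q\cdot w\le W,$$

where the two products are exact and are stored in auxiliary columns. Globally, require

$$\Sigma(q\cdot k)=m\cdot K,\quad\Sigma(q\cdot w)=m\cdot W,\quad\Sigma k=t\cdot K+1,\quad\Sigma w=t\cdot W+Z.$$

There are six exact products, with first factors $q$, $m$ and $t$.

In any solution, the first two equations force $qk=K$ and $qw=W$ in every row. Put $\rho=\big(\sum_{\text{rows}}1/q\big)-t$. The last two equations read $\rho K=1$ and $\rho W=Z$. Hence $W=KZ$, which proves (1).

For (2), take $K=\operatorname{lcm}(1,\dots,n)$ in Step 1. The numbers $K/q$, for $1\le q\le n$, have greatest common divisor $1$. So there are integers $a_q$ with $\sum_qa_qK/q=1$. Replace each $a_q$ by its representative modulo $q$ in $\{1,\dots,q\}$. Then

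$$\sum_{q=1}^na_q\frac Kq=tK+1\qquad\text{for some }0\le t\le n.$$

Take $a_q$ copies of the row $(q,K/q,KZ/q)$. All constraints hold, and $q,m,t\le n^2$. ∎

Notice that the gadget permits $K$ to be large without forcing it. This is all that we need.

**Corollary 5.4.** *From a table system $\Gamma$ and a number $n$ in unary, one can compute in polynomial time a weak system $\Gamma_n$. Every solution of $\Gamma_n$ restricts to a solution of $\Gamma$, and every $\mathrm{tower}(n)$-bounded solution of $\Gamma$ extends to one of $\Gamma_n$.*

*Proof.* We use that $\operatorname{lcm}(1,\dots,m)\ge2^m$ for $m\ge7$ [Nai82]. Put $b_j=(4\,\mathrm{tower}(j))^2$. For $T=\mathrm{tower}(j)\ge2$,

$$\operatorname{lcm}(1,\dots,4T)\ge2^{4T}\ge2^{2T+4}=b_{j+1}.$$

So Lemma 5.3 extends $b_{j+1}$-bounded solutions to $b_j$-bounded ones. Apply it $n$ times, reaching $b_0=64$. Then apply only Step 1, adding the linear constraints $K=64$ and $W=64Z$. Each application after the first adds a constant number of constraints. ∎

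### 5.3. Simulating Counter Machines

A *two-counter machine* has states $0,\dots,r-1$, with $r\ge2$, and transitions that increment, decrement or zero-test a counter. An *accepting run* leads from the configuration $(0,0,0)$ to $(1,0,0)$.

We store one step of the machine in each row. Rows are unordered, so we link them with the familiar test for equality of multisets by sums of reciprocals. To obtain a large evaluation point, we use the following facts [Dav73, Section 2]. For $a\ge2$, the solutions of $x^2-(a^2-1)y^2=1$ in positive integers form a sequence $(x_k,y_k)_{k\ge1}$ with

$$a^k\le x_k\le(2a)^k,\qquad y_k\equiv k\pmod{a-1}.$$

**Lemma 5.5.** *From a two-counter machine $\mathcal M$ one can compute in polynomial time a table system $\Gamma$ such that:*

1. *a solution of $\Gamma$ with $\ell$ rows in total yields an accepting run of length at most $\ell$;*
2. *an accepting run of length $\ell$ yields a solution whose values are at most $\exp_{O(1)}(\ell+|\mathcal M|)$.*

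*Proof.* With exact products we can write polynomial constraints within a scope. Rows can also refer to a global variable $X$. Indeed, in a table with $m$ rows, the constraints $x\le X$ and $\Sigma x=m\cdot X$ force $x=X$ in every row.

Use global variables $Y,G,B,U\ge1$. Require that $G\ge rY^2$ and that $G$ exceed the total number of rows. With $a=G+2$, require

$$B^2=1+(a^2-1)y^2$$

for some positive multiple $y$ of $a-1$. By the facts above, $B\ge a^{a-1}>G^{G+1}$.

A configuration $(p,x_1,x_2)$ with $x_1,x_2<Y$ has the *code* $p+r(x_1+Yx_2)<G$. The initial and final configurations have codes $0$ and $1$. There is one table for each transition. A row contains two configurations related by that transition, with counters below $Y$. It also contains their codes $c,c'$, and numbers $f,f'$ with

$$f\cdot(B+c)=U,\qquad f'\cdot(B+c')=U.$$

Finally, for global variables $f_0,f_1$, require $f_0\cdot B=U$ and $f_1\cdot(B+1)=U$, together with

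$$f_1+\sum f=f_0+\sum f',$$

where the sums range over all rows of all tables.

For (1), view the rows as edges between codes. Let $\mu_c$ be the out-degree minus the in-degree of $c$, after adding one edge from $1$ to $0$. Then $|\mu_c|\le G$, and the last equation gives $\sum_{c<G}\mu_c/(B+c)=0$. So $B$ is a root of

$$P(X)=\sum_{c<G}\mu_c\prod_{c'<G,\ c'\ne c}(X+c'),$$

whose coefficients have absolute value at most $G^{G+1}$. A positive integer root of a non-zero integer polynomial divides its lowest non-zero coefficient. Thus $P=0$, and evaluating at $-c$ gives $\mu_c=0$ for every $c$. In a finite balanced digraph, every edge lies on a cycle. So the rows contain a path from $0$ to $1$, which is an accepting run.

For (2), use one row for each step of the run. Take $Y=\ell+1$, $G=rY^2$, $B=x_{a-1}$ and $U=\prod_{c<G}(B+c)$. ∎

**Theorem 5.6.** *Satisfiability over finite data trees is Tower-hard under elementary reductions, with the restrictions stated in Theorem 1.1. Moreover, there are satisfiable expressions of size polynomial in $n$ whose finite tree models all have at least $\mathrm{tower}(n)$ nodes.*

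*Proof.* Fix a problem in Tower. Two-counter machines simulate Turing machines with elementary overhead [Min67]. So from an input we can compute, in elementary time, a machine $\mathcal M$ and a number $n$ in unary with the following property. For a positive input, $\mathcal M$ has an accepting run of length at most $\mathrm{tower}(n)$. For a negative input, it has no accepting run.

Apply Lemma 5.5, then Corollary 5.4 with parameter $n+|\mathcal M|+O(1)$, and then Lemma 5.2. The resulting expression is satisfiable exactly for positive inputs.

For the second claim, apply the same construction to a deterministic machine of size $O(n)$ whose accepting run has length between $\mathrm{tower}(n)$ and $\mathrm{tower}(n+O(1))$. Every model has at least as many nodes as this run has steps. ∎

Theorems 4.9 and 5.6 together prove Theorem 1.1.

**Remark 5.7.** The nominal can be traded for the parent axis. In Lemma 5.2, replace $i$ by $\neg\langle\mathsf a^-\rangle\top$, and $@_i$ by $(\epsilon\cup\mathsf a^-)^4\,\mathsf{top}?$. So the nominal-free fragment of $\mathrm{HXPath}^{\mathsf{sib}}_D$ is also Tower-complete over finite data trees.

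## 6. Keys and Other Classes of Models

We first return to XML constraints, in the setting of [AFL08]. A DTD specifies a root type, and gives each element type a set of attributes and a regular expression for its children. It is *non-recursive* if no type can occur below itself. A *unary key relative to a type $C$* says that, below each $C$-node, distinct $A$-nodes have distinct values of a given attribute. A *unary foreign key relative to $C$* says that, below each $C$-node, the values of an attribute of the $A$-nodes occur among the values of a key attribute of the $B$-nodes. A specification is *consistent* if some finite document conforms to the DTD and satisfies all constraints.

**Theorem 6.1.** *Consistency of unary relative keys and foreign keys over non-recursive DTDs is Tower-complete. Hardness holds for DTDs whose documents have height at most $4$.*

*Proof.* For the upper bound, use element types as labels, and attributes and one dummy as registers. The height is bounded by the number of types. A key is the negation of a positive formula. A node has at most one ancestor of each type, so a foreign key is a local condition as well. So is the requirement on the root type.

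In Lemma 4.8, add to $R_2$ that the numbers of children of each label lie in the Parikh image of the regular expression for the chosen label. These numbers are sums of coordinates $s[\sigma]$, so this is a Presburger constraint of elementary length. The proof of Theorem 4.9 now applies.

For hardness, take the sorts and leaf labels in Lemma 5.2 as element types. A non-recursive DTD describes the shape of the tree. Express each requirement $\gamma$ by a key on $l_\gamma$ relative to $D$, and a foreign key from $l_\gamma$ to $r_\gamma$ relative to $C$. Both directions of that proof remain valid. ∎

The axiom $\mathsf{sib}$-Irreflexivity of [ACF25] demands that siblings differ in a given comparison $\mathsf c$. Imposing it does not change the complexity.

**Proposition 6.2.** *Satisfiability of $\mathrm{HXPath}^{\mathsf{sib}}_D$ is Tower-complete over the finite data trees in which no two siblings are $\approx_{\mathsf c}$-related.*

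*Proof.* In Lemma 2.3, give fresh values to all nodes at distance greater than $2n$ from $Z$. Two other nodes are siblings only if they were siblings before, so the restriction is preserved. The restriction is also a local condition, which we add to $\theta$. This gives the upper bound.

The models built in Lemma 5.2 already meet the restriction. Indeed, the sets $\mathcal A$ and $\mathcal B$ in each requirement are disjoint, and different requirements use different values. ∎

Finally, the restriction to trees is essential. The proof uses the usual spy point technique of hybrid logic.

**Proposition 6.3.** *Satisfiability of $\mathrm{HXPath}^{\mathsf{sib}}_D$ over arbitrary models is undecidable.*

*Proof.* We reduce from tiling $\mathbb N\times\mathbb N$, which is undecidable [Ber66]. Put $\alpha=\mathsf a\,h?\,\mathsf a$ and $\beta=\mathsf a\,v?\,\mathsf a$, for propositions $h$ and $v$. Let $\chi$ say that the current node has exactly one tile, matching those of its $\alpha$-successors horizontally and those of its $\beta$-successors vertically. Consider

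$$i\wedge\langle\mathsf a\rangle\top\wedge[\mathsf a]\Big(\chi\wedge\neg\langle\epsilon=\mathsf{sib}\rangle\wedge\langle\alpha\rangle\top\wedge\langle\beta\rangle\top\wedge[\alpha\cup\beta]\langle\mathsf a^-\rangle i\wedge\neg\langle\alpha\beta\ne\beta\alpha\rangle\Big).$$

In a model, call the successors of $i$ *cells*. Distinct cells are siblings, so they have distinct values. Choose an $\alpha$-successor and a $\beta$-successor of each cell. These are cells, and the two choice functions commute by the last conjunct. Iterating them from any cell gives a tiling.

Conversely, take a tiled grid and subdivide its edges by nodes marked $h$ or $v$. Add a node named $i$ with an edge to each grid point, and give all nodes distinct values. ∎

## 7. Final Remarks

We showed that Hybrid XPath with parents and siblings is decidable over finite data trees, and that its satisfiability problem is Tower-complete. The cost comes from the width of the trees. Siblings and jumps express keys and foreign keys, which bound each term of a sum by a variable. Such sums can simulate multiplication up to a tower of exponentials, yet they remain tame.

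Two questions are left open. The first is the exact complexity for trees of height below four. The second is decidability over trees with infinite branching, where our counting and edge colouring arguments do not apply as they stand.
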